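# Tight Bounds on Data Nets for Separable Bregman Distortion

Claude

*Autonomous unpublished manuscript*

## Abstract

A data net is a list of candidate codewords that serves every subset of a data set almost optimally, up to a small fraction of the optimal $K$-clustering cost. For squared error, Effros and Schulman built nets whose size does not depend on the number $n$ of data points. We ask how far this extends. For every separable Bregman distortion measure, and for fixed $K\ge2$, accuracy $\epsilon$ and dimension $d$, we determine the worst-case size of the smallest net to within a constant factor. It is $\Theta(\log\log n)$ for relative entropy and $\Theta(\log n)$ for Itakura–Saito distortion. Without separability it can be $\Omega(n^d)$ when $d\ge2$. For relative entropy the constant in the upper bound can be made independent of the alphabet size, and it must then be doubly exponential in $1/\epsilon$.

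## I Introduction

A search over a continuum can sometimes be replaced by a search through a short list, drawn up before the solution is known. Effros and Schulman [6] showed that fixed-rate vector quantizer design with $\ell_2^2$ distortion is such a problem. Their list of candidate codewords, the *data net*, is finite in a strong sense: its length depends on $K$, $\epsilon$ and $d$, but not on $n$. They suggested that the approach might extend to many other clustering criteria.

Here we locate the limit of that finiteness among separable Bregman distortion measures. Bregman measures are the natural next case, because the best codeword for a cell is still its mean [2]. The separable ones include relative entropy, which is used to cluster distributions, and the Itakura–Saito measure of speech coding.

We recall the closest earlier work. For squared error, Matoušek [13] constructed candidate sets of size linear in $n$. The dependence on $n$ was removed in [6, 7], and Har-Peled and Kushal [11] removed it for coresets as well. For Bregman distortion, the approximation scheme of Ackermann, Blömer and Sohler [1] and the coresets of Lucic, Bachem and Krause [12] and of Feldman, Schmidt and Sohler [8] assume that the measure is within a constant factor of a quadratic form. Relative entropy and Itakura–Saito distortion satisfy that assumption only on restricted domains. For unrestricted relative entropy, Chaudhuri and McGregor [4] gave an $O(\log n)$-approximation, and Cicalese and Laber [5] proved APX-hardness when $K$ is part of the input. We know of no earlier bounds on data nets for these unrestricted measures.

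Our main contribution is a one-dimensional quantity $w(n)$, computed from the distortion measure alone, that governs the size of a net. For fixed $K\ge2$, $\epsilon$ and $d$, some data sets require $\Omega(w(n))$ net-points (Theorem 1), and $O(w(n))$ always suffice (Theorem 4). So a separable measure has finite nets exactly when $w$ is bounded. We evaluate $w$ for all the power divergences (Theorem 2), and find that relative entropy is the only one whose growth is neither bounded nor logarithmic.

We also show that a non-separable measure can require far more net-points than there are data points (Theorem 3), and we treat relative entropy on alphabets of unbounded size (Theorem 5). Finally, the matching construction gives a deterministic quasilinear approximation scheme for separable measures when $K$, $\epsilon$ and $d$ are fixed, assuming unit-cost evaluation and inversion of the scalar distortion (Theorem 6).

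## II Preliminaries

Let $\Phi$ be differentiable and strictly convex on an open convex subset of $\mathbb R^d$. Its *Bregman distortion* is
$$\rho(\mathbf x,\mathbf q)=\Phi(\mathbf x)-\Phi(\mathbf q)-\langle\nabla\Phi(\mathbf q),\mathbf x-\mathbf q\rangle .$$
A data set $\mathcal T$ is a multiset of $n$ points, and a *cell* is any nonempty sub-multiset $S$. Write $\mu(S)$ for its mean, $\rho(S,\mathbf q)=\sum_{\mathbf x\in S}\rho(\mathbf x,\mathbf q)$, and $\rho(S)=\rho(S,\mu(S))$. Expanding the definitions gives
$$\rho(S)=\sum_{\mathbf x\in S}\Phi(\mathbf x)-|S|\,\Phi(\mu(S)),\qquad \rho(S,\mathbf q)=\rho(S)+|S|\,\rho(\mu(S),\mathbf q).\tag{1}$$
Let $\Delta$ be the least total distortion of a codebook of at most $K$ codewords.

A point $\mathbf q$ *serves* a cell $S$ if
$$\rho(S,\mathbf q)\le(1+\epsilon)\rho(S)+\epsilon\Delta/K.\tag{2}$$
A $(K,\epsilon)$-*data net* is a set that contains, for every cell, a point serving it. Applying (2) to the optimal cells shows that a net contains a codebook of distortion at most $(1+2\epsilon)\Delta$.

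Condition (2) is what the additive and multiplicative analyses of [6] together provide, after $\epsilon$ is rescaled, since neither uses the optimality of the cell. Some such uniform requirement is needed for the question of size to be meaningful: an optimal codebook is itself a list of length $K$.

The distortion is *separable* if $\Phi(\mathbf x)=\sum_j\phi(x_j)$, with $\phi$ defined on an open interval. Then $\rho(\mathbf x,\mathbf q)=\sum_j\delta(x_j,q_j)$, where $\delta$ is the Bregman distortion of $\phi$. The function $\delta$ is continuous, and convex in its first argument.

**Lemma 1**

(a) *If $y$ lies between $x$ and $c$, then $\delta(x,c)\ge\delta(x,y)+\delta(y,c)$. In particular, $\delta$ increases strictly as either argument moves away from the other.*

(b) *If $c,c',x,x'$ are in monotone order and $x\ne c'$, then $\delta(x,c')/\delta(x,c)\le\delta(x',c')/\delta(x',c)$.*

Proof: In (a) the two sides differ by $(x-y)(\phi'(y)-\phi'(c))\ge0$. In (b) let $\lambda\le1$ be the left side. The function $\delta(\cdot,c')-\lambda\delta(\cdot,c)$ is $(1-\lambda)\phi$ plus an affine function, so it is convex. It is nonpositive at $c'$ and zero at $x$, hence nonnegative at $x'$. □

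## III Finite Data Nets Need Not Exist

### Ladders

Consider a codeword moving from $a$ toward $b$, and put $A(c)=\delta(a,c)$ and $B(c)=\delta(b,c)$. A *ladder* with $L$ rungs is a strictly increasing or strictly decreasing sequence $a,c_1,\dots,c_L,b$ such that
$$A(c_{i+1})\ge2A(c_i),\qquad B(c_{i+1})\le B(c_i)/2\qquad(1\le i<L),$$
and $A(c_L)\le B(c_L)$. Its *span* is $A(c_L)/A(c_1)$. Define
$$w(n)=\text{the largest number of rungs in a ladder of span at most }n.$$
Clearly $1\le w(n)\le1+\lg n$. Sequences along which two quantities change geometrically together are a standard way of discretizing concave functions in interpolation theory [3].

### The Lower Bound

**Theorem 1** *For every separable Bregman distortion and all $d\ge1$, $K\ge2$, $\epsilon>0$ and $n\ge1$, there is a data set of at most $n$ points for which every $(K,\epsilon)$-data net has size at least*
$$\frac{w(n)}{32\lg(6+6\epsilon)}.$$

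Proof: We may take $d=1$, by making the other coordinates of the data constant. Take a ladder of span at most $n$ with $L=w(n)$ rungs. By symmetry assume that it is increasing. Assume also that $L\ge32$, since otherwise the bound is less than 1.

Put $G=A(c_L)$. Move $b$ toward $c_L$ until $B(c_L)=G$. By Lemma 1(b) the sequence is still a ladder. Hence
$$A(c_i)\ge2^{i-1}G/n,\qquad B(c_i)\ge2^{L-i}G .$$
For each integer $i\in[L/4,3L/4]$ let
$$s_i=\min\{\lceil n/2\rceil,\lfloor B(c_i)/A(c_i)\rfloor\},\qquad \Gamma_i=s_iA(c_i).$$
Then $\Gamma_i\le B(c_i)$, and
$$\Gamma_i\ge\min\{2^{i-2},2^{L-i-1}\}\,G\ge LG .$$
Choose $x_i\in(c_i,b]$ with $\delta(x_i,c_i)=\Gamma_i$.

The data set consists of $\lceil n/2\rceil$ copies of $a$ and the points $x_i$. It has at most $n$ points because $n\ge2^{L-1}$. By convexity, $\delta(x,c_L)\le G$ throughout $[a,b]$. The codebook $\{a,c_L\}$ therefore shows that $\Delta\le LG$.

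Let $S_i$ consist of $x_i$ and $s_i$ copies of $a$. Then $\rho(S_i)\le\rho(S_i,c_i)=2\Gamma_i$, so any $q$ serving $S_i$ satisfies
$$s_iA(q)+\delta(x_i,q)\le3(1+\epsilon)\Gamma_i.\tag{3}$$
Let $k$ be the least integer with $2^k>3(1+\epsilon)$, and suppose $j\ge i+2k$. If $q\ge c_{i+k}$, then $s_iA(q)\ge2^k\Gamma_i$, so (3) fails for $i$. Otherwise $q<c_{j-k}$, and Lemma 1 gives
$$\delta(x_j,q)\ge\delta(x_j,c_{j-k})\ge2^k\delta(x_j,c_j)=2^k\Gamma_j,$$
so (3) fails for $j$. Thus one net-point serves at most $2k$ of the cells $S_i$. There are at least $L/2-1$ of these cells, and $k\le\lg(6+6\epsilon)$. □

For $K\ge3$ the bound also holds under a weaker demand on the net: that for each partition into at most $K$ cells, it supply codewords whose total distortion is within a factor $1+\epsilon$ of the best for that partition. Indeed, $S_i$, the remaining copies of $a$, and the remaining $x_j$ form a partition of distortion at most $3\Gamma_i$, and (3) follows again.

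### Evaluating $w$

The *power divergence* of order $\beta\in\mathbb R$ is given by $\phi''(z)=z^{\beta-2}$ on $(0,\infty)$. Order 2 is half the squared error. Order 1 is the relative entropy $x\ln(x/c)-x+c$. Order 0 is the Itakura–Saito distortion $x/c-\ln(x/c)-1$.

**Theorem 2** *For the power divergence of fixed order $\beta$, as $n\to\infty$,*
$$w(n)=\begin{cases}\Theta(1)&\text{if }\beta<0\text{ or }\beta>1,\\ \Theta(\log\log n)&\text{if }\beta=1,\\ \Theta(\log n)&\text{if }0\le\beta<1.\end{cases}$$

Proof: Let $\asymp$ denote equality up to factors depending only on $\beta$. Since $\delta(x,c)=\int_c^x(x-z)z^{\beta-2}dz$, we have
$$\delta(x,c)\asymp\begin{cases}x^{\beta-2}(x-c)^2&\text{if }x/4\le c\le4x,\\ \int_x^cz^{\beta-1}dz&\text{if }c\ge2x,\\ x\int_c^xz^{\beta-2}dz&\text{if }c\le x/2.\end{cases}$$
Consider a ladder, and let $p=\min\{a,b\}$ and $r=\max\{a,b\}$. Any set on which $A$ or $B$ varies by a bounded factor contains $O(1)$ rungs.

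If $r\le4p$, then $A(c)\le B(c)$ forces $|b-c|\asymp|b-a|$. So $B$ varies by a bounded factor over the rungs.

Suppose $r>4p$. Then $\delta(r,\cdot)$ varies by a bounded factor on $[p,2p]$, and $\delta(p,\cdot)$ does so on $[r/2,r]$. On the remaining range $[2p,r/2]$,
$$\delta(p,c)\asymp\begin{cases}p^\beta&\beta<0\\ \ln(c/p)&\beta=0\\ c^\beta&\beta>0,\end{cases}\qquad \delta(r,c)\asymp\begin{cases}rc^{\beta-1}&\beta<1\\ r\ln(r/c)&\beta=1\\ r^\beta&\beta>1.\end{cases}\tag{4}$$
This proves boundedness for $\beta<0$ and for $\beta>1$.

Let $\beta=1$, and consider the rungs in $[2p,r/2]$. If $a=r$, then $A\le B$ forces $c\asymp r$, which leaves $O(1)$ rungs. If $a=p$, a span of at most $n$ confines the numbers $\ln(r/c_i)\ge\ln2$ to an interval of length $\ln n+O(1)$. Then $B$ varies by a factor $O(\log n)$, which leaves $O(\log\log n)$ rungs. For $0\le\beta<1$ we use the general bound $1+\lg n$.

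For the lower bounds, let $\lambda$ be a large constant depending on $\beta$. By (4), the following are ladders.

- For $0<\beta<1$: $a=1$, $c_i=\lambda^i$, $b=\lambda^{L+1}$. The span is $O(\lambda^L)$.
- For $\beta=0$: $a=1$, $c_i=\exp(\lambda^i)$, $b=\exp(\lambda^{L+1})$. The span is $O(\lambda^L)$.
- For $\beta=1$: $c_i=\exp(-\lambda^{L+1-i})$, $a=c_1/2$, $b=1$. The span is $O(\exp(\lambda^L))$. □

### Dropping Separability

**Theorem 3** *Let $d\ge2$, $g(\mathbf x)=(x_1\cdots x_d)^{1/(d+1)}$, and $\Phi=-(d+1)g$ on $(0,\infty)^d$. For all $K\ge2$, $\epsilon>0$ and $n\ge d$, there is a data set of at most $n$ points for which every $(K,\epsilon)$-data net has size at least $\lfloor n/d\rfloor^d$.*

Proof: The exponents in $g$ sum to less than 1, so $\Phi$ is strictly convex. For a codeword $\mathbf q$ put $y_0=g(\mathbf q)$ and $y_j=g(\mathbf q)/q_j$. Then $y_0y_1\cdots y_d=1$ and
$$\rho(\mathbf x,\mathbf q)=y_0+\sum_jx_jy_j-(d+1)g(\mathbf x).$$
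Let $C=2(1+\epsilon)d(d+1)$ and $\lambda=2C^{2d+2}$. For $1\le j\le d$ and $1\le i\le\lfloor n/d\rfloor$, the data point $\mathbf t_{j,i}$ has $j$th coordinate $\lambda^i$ and all other coordinates equal to a small $\zeta>0$.

By (1), $\rho(S)\le(d+1)|S|g(\mu(S))$. Split the data into the points with $j=1$ and the rest. The mean of each part has a coordinate equal to $\zeta$, so $\Delta\to0$ as $\zeta\to0$. Also $g(\mathbf t_{j,i})\to0$.

Consider the cell $S=\{\mathbf t_{1,i_1},\dots,\mathbf t_{d,i_d}\}$, and put $P=\lambda^{(i_1+\dots+i_d)/(d+1)}\ge1$. We have $\rho(S)\le d(d+1)P$. So for small enough $\zeta$, every $\mathbf q$ serving $S$ satisfies
$$y_0+\sum_j\lambda^{i_j}y_j\le CP .$$
The $d+1$ numbers $y_0/P$ and $\lambda^{i_j}y_j/P$ have product 1 and are at most $C$. Each is therefore at least $C^{-d}$. It follows that $q_j=y_0/y_j$ is within a factor $C^{d+1}$ of $\lambda^{i_j}$. By the choice of $\lambda$, the point $\mathbf q$ determines $(i_1,\dots,i_d)$. □

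## IV Design of a Matching Data Net

**Theorem 4** *There is an absolute constant $C$ such that, for every separable Bregman distortion and all $K,d\ge1$ and $0<\epsilon\le1$, every data set of $n$ points has a $(K,\epsilon)$-data net of size at most*
$$d\,(CKd^2/\epsilon^2)^{d+1}\,w(n).$$

This section builds the net, and the next one verifies (2). As in [6], the net is a union of "clouds" indexed by scale. The outline is as follows.

1. Use an optimal scalar codebook to cut each coordinate axis into a bounded number of zones.
2. Choose a bounded number of tracks within the zones.
3. Climb a ladder on each track to obtain a list of scales.
4. Lay down one cloud for each scale.

A product of $d$ scalar nets would have size of order $w(n)^d$. We avoid this by showing that each cell can use the same scale in all coordinates.

Set $\kappa=1/\lceil d/\epsilon\rceil$. Let $\Delta_j$ be the optimal $K$-codeword distortion of the $j$th coordinates of the data, and let $\tau=(\Delta_1+\dots+\Delta_d)/K$. An optimal partition of $\mathcal T$ is a feasible partition in every coordinate, so $\tau\le\Delta/K$.

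### Cutting an Axis into Zones

Fix $j$, and call the $j$th coordinates of the data *values*. Take an optimal scalar codebook whose codewords are the means of their cells. Cut the range of the values at these codewords and at the nearest-neighbor boundaries between consecutive codewords. This gives at most $2K$ intervals. In each, one endpoint $\nu$ is a nearest codeword for all points of the interval.

Walk away from $\nu$ through the distinct values $u$ of the interval, adding up $\delta(u,\nu)$ with multiplicity. Whenever the sum exceeds $\kappa\tau$, cut at the current value and reset the sum. Since $\Delta_j\le K\tau$, this makes at most $K/\kappa$ further cuts on the whole axis.

For a resulting interval, let $z$ be the endpoint nearer $\nu$ and let $z'$ be the other. By Lemma 1(a),
$$\sum_{u\text{ strictly between }z\text{ and }z'}\delta(u,z)\le\kappa\tau.\tag{5}$$
Cut the interval once more, at the point $z''$ with $\delta(z',z)=(1+\kappa)\delta(z',z'')$. The closed segment from $z$ to $z''$ is a *tangent zone*. The closed segment from $z''$ to $z'$ is a *chord zone*.

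### Tracks and Marks

Name the endpoints of a chord zone $a$ and $b$, in each of the two possible orders. Put $A=\delta(a,\cdot)$ and $B=\delta(b,\cdot)$, and let $m$ be the point of the zone with $A(m)=B(m)$. A *track* is the closed segment directed from $a$ to a point $e\ne a$, where $e$ is either $m$ or the last value met in going from $a$ to $m$. A chord zone has at most four tracks. Along a track $A$ increases, $B$ decreases, and $A\le B$.

On each track define $y_1$ by $A(y_1)=A(e)/n$. Given $y_i$, let $y_{i+1}$ be the first point of the track, if any, at which both $A\ge2A(y_i)$ and $B\le B(y_i)/2$. The $y_i$ are the rungs of a ladder of span at most $n$, so there are at most $w(n)$ of them.

The *marks* of the track are its points $y$ with $B(y)=B(y_i)(1+\kappa)^{-r}$, for some $i$ and some $r\in\{0,1,\dots,1/\kappa\}$.

### Building the Net

Let $\Sigma$ consist of 0 and the numbers $A(y)$, for all marks $y$ of all tracks in all coordinates. Let $Z_j$ consist of the scalar codewords and the endpoints of all zones and tracks in coordinate $j$. For $\theta\in\Sigma$, form $C_j(\theta)$ by adding to $Z_j$ the points $c$ of each track in coordinate $j$ for which
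$$A(c)\in\{\kappa\theta,2\kappa\theta,\dots,2\theta\}.$$
The net is
$$\mathcal N=\bigcup_{\theta\in\Sigma}C_1(\theta)\times\dots\times C_d(\theta).$$
Each coordinate has $O(K/\kappa)$ zones and tracks. Hence $|C_j(\theta)|=O(K/\kappa^2)$ and $|\Sigma|=O(dKw(n)/\kappa^2)$, which gives the size claimed in Theorem 4.

## V The Net Serves Every Cell

Fix a cell $S$ of size $s$ and put
$$\gamma=(\rho(S)+\tau)/s .$$
Fix also a coordinate $j$, and let $\mu$ denote the $j$th coordinate of $\mu(S)$. Sums over $u\in S$ run over the $j$th coordinates of the points of $S$. We seek a point $c$ with $\delta(\mu,c)\le\kappa\gamma$.

**Lemma 2** *If $\mu$ lies in the tangent zone from $z$ to $z''$, then $\delta(\mu,z)\le\kappa\gamma$.*

Proof: Say $z<z'$. For $u\le z$ we have $\delta(u,z)\le\delta(u,\mu)$. For $u\ge z'$, Lemma 1 gives
$$\frac{\delta(u,\mu)}{\delta(u,z)}\ge\frac{\delta(z',\mu)}{\delta(z',z)}\ge\frac1{1+\kappa}.$$
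The remaining values are covered by (5). Therefore
$$\sum_{u\in S}\delta(u,z)\le(1+\kappa)\sum_{u\in S}\delta(u,\mu)+\kappa\tau .$$
By (1), $s\,\delta(\mu,z)\le\kappa(\rho(S)+\tau)$. □

On a chord zone, let $\psi\ge0$ be the height of the chord of $\phi$ above $\phi$. The difference between the chord and a tangent is affine. So for $x=(1-t)a+tb$ in the zone, and any $c$,
$$\psi(x)+\delta(x,c)=(1-t)A(c)+tB(c).\tag{6}$$
Taking $c=x$ shows that $A(x)\le\psi(x)$ on a track.

**Lemma 3** *If $\mu\notin Z_j$ lies in a chord zone, then $\psi(\mu)\le\gamma$, and $\mu$ lies on a track of that zone with $A(e)\le n\gamma$.*

Proof: We first bound $\psi$ on the data. Let $f=\delta(\cdot,z)$, which differs from $\phi$ by an affine function, and let $\ell$ be its tangent at $z''$. Then $\ell(z'')=f(z'')\ge0$ and
$$\ell(z')=f(z')-\delta(z',z'')=\frac{\kappa}{1+\kappa}f(z').$$
So on the chord zone the chord of $f$ is at most $(1+1/\kappa)\ell\le(1+1/\kappa)f$. That is, $\psi\le f/\kappa$. Since $\psi$ vanishes at the ends of the zone, (5) gives
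$$\sum_{u\text{ in the zone}}\psi(u)\le\tau.\tag{7}$$
Extend $\psi$ by zero outside the zone. Then $\phi+\psi$ is convex, being the maximum of $\phi$ and a line. Jensen's inequality and (1) give
$$s\psi(\mu)\le\sum_{u\in S}\phi(u)-s\phi(\mu)+\tau\le s\gamma .$$

Now name the endpoints so that $\mu$ lies between $a$ and $m$, and say $a<b$. If some value lies in $[\mu,m]$, take $e$ to be the largest such value. By (7), $A(e)\le\psi(e)\le\tau\le n\gamma$.

Otherwise take $e=m$. Some $u\in S$ satisfies $u\ge\mu$, and therefore $u>m$. Thus $\rho(S)\ge\delta(u,\mu)\ge\delta(u,m)$. If $u\ge b$, then $\delta(u,m)\ge B(m)=A(m)$. If $u<b$, then (6) and (7) give $\delta(u,m)=A(m)-\psi(u)\ge A(m)-\tau$. In both cases $A(m)\le\rho(S)+\tau\le n\gamma$. □

The next lemma says that a coordinate tolerates any scale between the one it needs and $\gamma$.

**Lemma 4** *There is $\theta_j\in\Sigma$ with $\theta_j\le\gamma$ such that, for every $\theta\in\Sigma\cap[\theta_j,\gamma]$, some $c\in C_j(\theta)$ satisfies $\delta(\mu,c)\le\kappa\gamma$.*

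Proof: If $\mu\in Z_j$, or if $\mu$ lies in a tangent zone, take $\theta_j=0$ and use $c=\mu$ or Lemma 2. Otherwise use the track of Lemma 3, and say $a<b$.

We choose a mark $y$ as follows.

- If $\mu<y_1$, let $y=y_1$.
- Otherwise let $y_i$ be the last rung with $y_i\le\mu$. If $A(\mu)<2A(y_i)$, let $y=y_i$.
- In the remaining case, the definition of $y_{i+1}$ implies $B(\mu)>B(y_i)/2$. Since $(1+\kappa)^{1/\kappa}\ge2$, there is a mark $y\in[y_i,\mu]$ with $B(y)\le(1+\kappa)B(\mu)$.

Put $\theta_j=A(y)>0$. In the first case $\theta_j=A(e)/n\le\gamma$. In the other two, $\theta_j\le A(\mu)\le\psi(\mu)\le\gamma$. Now let $\theta\in\Sigma\cap[\theta_j,\gamma]$.

**Case 1.** $A(\mu)\le2\theta$. Let $c$ be the first point of $C_j(\theta)$ in $[\mu,e]$. Then $A(c)\le A(\mu)+\kappa\theta$. By Lemma 1(a), $\delta(\mu,c)\le A(c)-A(\mu)\le\kappa\gamma$.

**Case 2.** $A(\mu)>2\theta$. Then $A(\mu)>2A(y)$, so $y$ was chosen by the third rule. The point $c$ of the track with $A(c)=2\theta$ belongs to $C_j(\theta)$ and lies in $[y,\mu]$. Hence $A(c)\le A(\mu)$ and $B(c)\le(1+\kappa)B(\mu)$. Apply (6) at $x=\mu$, once with the codeword $c$ and once with the codeword $\mu$. This gives $\psi(\mu)+\delta(\mu,c)\le(1+\kappa)\psi(\mu)$, so $\delta(\mu,c)\le\kappa\gamma$. □

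Proof of Theorem 4: Apply Lemma 4 in every coordinate with the common scale $\theta=\max_j\theta_j\le\gamma$. We obtain $\mathbf q\in\mathcal N$ with $\rho(\mu(S),\mathbf q)\le d\kappa\gamma\le\epsilon\gamma$. By (1), $\rho(S,\mathbf q)\le\rho(S)+\epsilon(\rho(S)+\tau)$, which implies (2). □

Theorems 1 and 4 together show that the worst-case size is $\Theta(w(n))$, with constants that depend on $K\ge2$, $\epsilon$ and $d$ but not on $\phi$.

## VI Relative Entropy on an Arbitrary Alphabet

In this section data points and codewords are probability vectors on $d$ letters, with zeros allowed, and $\rho$ is relative entropy. The decomposition of $\rho(S,\mathbf q)$ in (1) remains valid, with values in $[0,\infty]$.

**Theorem 5** *For relative entropy on probability vectors:*

(a) *For fixed $K\ge2$ and $\epsilon>0$, some data sets of $n$ points on two letters require nets of size $\Omega(\log\log n)$.*

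(b) *For every $K\ge1$ and all small $\epsilon$, some data set of $e^{\Theta(1/\epsilon)}$ points, on as many letters, requires nets of size $2^{2^{\Omega(1/\epsilon)}}$.*

(c) *For $K\ge1$, $0<\epsilon\le1$ and $n\ge4$, every data set of $n$ points, on any finite alphabet, has a net of size at most $2^{2^{O(K/\epsilon)}}\lg\lg n$.*

### The Lower Bounds

Proof of (a): Take $n-1$ copies of $(1,0)$ and one of $(0,1)$, so that $\Delta=0$. For $s\ge4$, the cell made of $(0,1)$ and $s$ copies of $(1,0)$ has distortion at most $1+\ln(s+1)\le2\ln s$. If $(1-q,q)$ serves this cell, then
$$sq+\ln(1/q)\le2(1+\epsilon)\ln s .$$
For $s$ above a constant depending on $\epsilon$, this forces $\frac12\ln s\le\ln(1/q)\le2(1+\epsilon)\ln s$. So one net-point covers values of $\ln\ln s$ only within an interval of length $\ln(4+4\epsilon)$. □

Proof of (b): Let $d$ be the largest even integer with $\epsilon\ln d\le1/96$. Let the data be the $d$ point masses, so that $\Delta\le d\ln d$. If $\mathbf q$ serves a cell $S$ of size $d/2$, then $\rho(\mu(S),\mathbf q)\le3\epsilon\ln d\le1/32$. Pinsker's inequality gives $\|\mu(S)-\mathbf q\|_1\le1/4$.

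Two such cells served by the same point therefore have a symmetric difference of size at most $d/4$. So one point serves at most $\sum_{i\le d/4}\binom di\le2^{0.82d}$ of them. The number of such cells is at least $2^d/(d+1)$. □

### The Upper Bound

We combine two known tools. One is refinement of a partition until no further split helps much, as in the regularity lemma of Frieze and Kannan [9] and the coresets of [8]. The other is comparison with Hellinger distortion, as in [4].

For nonnegative vectors write
$$\rho(\mathbf x,\mathbf c)=\sum_y\Big(x_y\ln\frac{x_y}{c_y}-x_y+c_y\Big),\qquad H(\mathbf x,\mathbf c)=\sum_y(\sqrt{x_y}-\sqrt{c_y})^2 .$$
We use the standard facts that $H\le\rho$, that $H$ is jointly convex, and that $\sqrt H$ is a metric. If $\mathbf x$ is a probability vector, normalizing $\mathbf c$ does not increase $\rho(\mathbf x,\mathbf c)$. So we may construct unnormalized net-points. The symbol $\vee$ denotes the coordinatewise maximum.

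Proof of (c): Let $\eta=\epsilon/600$.

*The partition.* Start with an optimal partition $\{P_m\}$ into at most $K$ cells. Suppose some cell $S$ has
$$\sum_m|S\cap P_m|\,\rho(\mu(S\cap P_m),\mu(P_m))>\eta\Delta/K,$$
where empty intersections are omitted. Then split every $P_m$ by $S$. By (1) the total distortion drops by more than $\eta\Delta/K$. After at most $K/\eta$ rounds no such $S$ remains. We then have $M\le K2^{K/\eta}$ parts, with means $\mathbf z_1,\dots,\mathbf z_M$.

*The net.* Put $\xi=\eta/M$, $\sigma=\exp(-5M^2/\eta)$, and
$$V=\{0\}\cup\big(\{\exp(-(1+\xi/3)^i):i=0,1,\dots\}\cap[n^{-2},1]\big).$$
A *base* is a vector $\mathbf b=\sum_mp'_m\mathbf z_m/\sum_mp'_m$, where the $p'_m\in[0,1]$ are multiples of $\sigma$, not all zero. Given a base, let
$$e_m(v)=\sum_y\big(\sqrt{vz_{m,y}}-\sqrt{b_y}\big)_+^2 .$$
This function is nondecreasing and satisfies $e_m(v/M)\le e_m(v)/M$. For each threshold $\theta\in\{e_m(v):m\le M,\ v\in V\}$, let $v_m(\theta)$ be the largest $v\in V$ with $e_m(v)\le\theta$. Put into the net the point
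$$\mathbf c=\mathbf b\vee v_1(\theta)\mathbf z_1\vee\dots\vee v_M(\theta)\mathbf z_M .$$
Note that $H(\mathbf b,\mathbf c)\le M\theta$. There are at most $(1+1/\sigma)^MM|V|$ net-points, and $|V|=O(\xi^{-1}\lg\lg n)$. This is within the stated size.

*Choosing the base.* Fix a cell $S$ with mean $\mu$. Let $p_m=|S\cap P_m|/|S|$ and $\mathbf x_m=\mu(S\cap P_m)$, omitting terms with $p_m=0$. Put
$$I=\sum_mp_m\rho(\mathbf x_m,\mu),\qquad E=\sum_mp_m\rho(\mathbf x_m,\mathbf z_m),\qquad h=\eta I+E .$$
We have $|S|I\le\rho(S)$ by (1), and $|S|E\le\eta\Delta/K$ by the choice of the partition. It therefore suffices to find a net-point with $\rho(\mu,\mathbf c)\le600h$.

Round each $p_m$ down to a multiple $p'_m$ of $\sigma$, and let $\mathbf b$ be the resulting base. Write $r_m=p_m-p'_m$, $W=\sum_mp'_m\in[1/2,1]$, and $\mu'=\sum_mp'_m\mathbf x_m/W$. Then $\mu-\mu'=\sum_mr_m(\mathbf x_m-\mu)/W$. For $\mu_y>0$ set $f_{m,y}=x_{m,y}/\mu_y\le1/p_m$. Cauchy–Schwarz gives
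$$H(\mu,\mu')\le\sum_{y:\,\mu_y>0}\frac{(\mu_y-\mu'_y)^2}{\mu_y}\le4M\sum_{m,y}\mu_yr_m^2(f_{m,y}-1)^2 .$$
Let $\chi(f)=f\ln f-f+1$. The ratio $\chi(f)/(f-1)^2=\int_0^1\frac{1-t}{1+t(f-1)}dt$ decreases in $f$. For $r_m>0$ and $f\le1/r_m$ it is therefore at least $r_m(\ln(1/r_m)-1)$. Since $r_m\le\min\{p_m,\sigma\}$ and $\sum_y\mu_y\chi(f_{m,y})=\rho(\mathbf x_m,\mu)$, we get
$$H(\mu,\mu')\le\frac{4MI}{\ln(1/\sigma)-1}\le\eta I .$$
Let $\bar{\mathbf z}=\sum_mp_m\mathbf z_m$. Convexity gives $H(\mu',\mathbf b)\le2E$ and $H(\mu,\bar{\mathbf z})\le E$. By the triangle inequality for $\sqrt H$,
$$H(\mu,\mathbf b)\le4h,\qquad H(\mathbf b,\bar{\mathbf z})\le9h .$$

*Choosing the threshold.* Call $m$ *light* if $0<p_m<\sigma$. For light $m$, the number $\ell=\ln(1/p_m)$ satisfies $\xi\ell/4\ge\ln(2M)$ and $\ell\le\ln n$. The interval $[(1+\xi/4)\ell,(1+3\xi/4)\ell]$ contains a power of $1+\xi/3$. Hence some $v_m\in V$ satisfies
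$$2Mp_m^{1+\xi}\le v_m\le p_m/M .$$
Let $\theta$ be the largest $e_m(v_m)$ over light $m$, or 0 if no $m$ is light. Since $p_m\mathbf z_m\le\bar{\mathbf z}$, we have $e_m(p_m)\le H(\mathbf b,\bar{\mathbf z})$, and so $M\theta\le9h$. Also $v_m(\theta)\ge v_m$ for light $m$, and $p'_m\ge p_m/2$ for the others. The corresponding net-point $\mathbf c$ thus satisfies
$$H(\mu,\mathbf c)\le25h,\qquad \mathbf c\ge\frac{\mathbf b}2+\frac1{2M}\sum_{m\text{ light}}v_m\mathbf z_m\ge\frac14\sum_mp_m^{1+\xi}\mathbf z_m.\tag{8}$$

*Bounding the distortion.* Let $Y=\{y:\mu_y>4c_y\}$. For $f\le4$ we have $\chi(f)\le(f-1)^2\le9(\sqrt f-1)^2$. So the letters outside $Y$ contribute at most $225h$ to $\rho(\mu,\mathbf c)$.

On $Y$ we have $\mu_y\le4(\sqrt{\mu_y}-\sqrt{c_y})^2$, so the mass $\pi=\sum_{y\in Y}\mu_y$ is at most $100h$. Put $R=\sum_m\sum_{y\in Y}p_mx_{m,y}\ln(1/p_m)$. By (8) and the log-sum inequality, the letters in $Y$ contribute at most
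$$\sum_{y\in Y}\mu_y\ln\frac{\mu_y}{c_y}\le\sum_m\sum_{y\in Y}p_mx_{m,y}\ln\frac{4x_{m,y}}{p_m^\xi z_{m,y}}\le E+(1+\ln4)\pi+\xi R .$$
Every letter contributes a nonnegative amount to $I$. Moreover, the distribution $(p_mx_{m,y}/\mu_y)_m$ has entropy at most $\ln M$. Therefore
$$I\ge\sum_{y\in Y}\sum_mp_mx_{m,y}\ln\frac{x_{m,y}}{\mu_y}\ge R-\pi\ln M .$$
Thus $\xi R\le\eta I+\pi$. Altogether,
$$\rho(\mu,\mathbf c)\le225h+h+100(2+\ln4)h\le600h.\qquad\square$$

## VII Complexity

We return to a separable distortion, with data in its open domain. We count as one step an arithmetic operation, a comparison, an evaluation of $\phi$ or $\phi'$, or the solution for $c$ of an equation $\delta(a,c)=v$ or $\delta(a,c)=\delta(b,c)$ on a given side of $a$.

**Theorem 6** *In this model, for every separable Bregman distortion and fixed $K$, $d$ and $\epsilon$, a codebook of distortion at most $(1+\epsilon)\Delta$ can be found deterministically in time $O(n\log n+n\,w(n)^K)$.*

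Proof: An optimal scalar $K$-codeword codebook for any Bregman distortion can be computed deterministically in time $O(n\log n+Kn)$ [10]. Given the sorted values, the zones and tracks take time $O(n)$, and the marks and clouds take time $O(w(n))$. Build the net with accuracy $\min\{\epsilon/2,1\}$, and evaluate each of its $O(w(n)^K)$ codebooks in time $O(n)$. □

The time is always $O(n\log^Kn)$. For relative entropy on positive vectors it is $O(n\log n)$, the same order as in [6], although no finite net exists.

Comment: Our lower bounds concern the size of nets satisfying (2). They do not bound the running time of algorithms that use other representations. Theorem 4 is tight in $n$, but we have not optimized its dependence on $K$, $\epsilon$ and $d$. Theorem 5(c) is an existence statement, since its refinement step searches over all cells.
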